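# ON THE GEOMETRIC AND SUBGEOMETRIC ERGODICITY OF HYBRID METROPOLIS SAMPLERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Metropolis algorithm on $\mathbb R^d$ that moves one coordinate at a time by a symmetric random walk, in random or in fixed order. The target density $p$ is positive and continuous, and the increment densities are bounded below near the origin. We give a necessary and sufficient condition for geometric ergodicity, in terms of axis-parallel paths leading to higher density. The condition is the same for both orders, and it implies $p^{-s}$-uniform ergodicity for every $0<s<1$. We then study slower rates, assuming that $p$ vanishes at infinity and that the increments satisfy a weak integrability condition. Whenever the weighted total variation distance of the random scan to its target decays faster than every power of $n$, we determine its logarithm up to constant factors. Up to a factor $\log n$, this logarithm is governed by the mean time the chain needs to double the density.

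**Keywords:** Metropolis-within-Gibbs; geometric ergodicity; subgeometric rates; deterministic scan.

**AMS subject classification:** 60J05, 60J22, 65C05.

# 1. Introduction

A common way to sample a multivariate density $p$ is to apply one-dimensional Metropolis updates to its coordinates. Choosing the coordinate at random gives the random scan Metropolis (RSM) algorithm. Visiting the coordinates in turn gives the deterministic scan, which is in general not reversible.

Roberts and Rosenthal (1998) proved geometric ergodicity of the RSM under a curvature condition on the contours of $p$. Fort, Moulines, Roberts and Rosenthal (2003), hereafter FMRR, removed that condition. Their main theorem requires that, far from the origin, an inward move of a single coordinate multiply $p$ by a factor tending to infinity, and the opposite move by a factor tending to zero (their assumption (A3)). A second theorem allows exponential tails if the increments are large enough (their (A3′), with a lower bound on a truncated mean). Both give $p^{-s}$-uniform ergodicity for suitable $s$. Łatuszyński et al. (2013) treat adaptive samplers in the same setting. For the full-dimensional algorithm, Jarner and Hansen (2000) characterise geometric ergodicity within the class of super-exponentially light targets.

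Much recent work proceeds by comparison with the Gibbs sampler. Qin et al. (2025) and Kwon et al. (2026) transfer $L^2$ spectral gaps between samplers and between scans, when the conditional updates have a uniform gap. Secchi and Zanella (2025) treat smooth, strongly log-concave targets. Weak Poincaré inequalities give subgeometric $L^2$ bounds (Andrieu et al. (2023), Gao et al. (2026)), and rejection probabilities give lower bounds (Brown and Jones (2022)). To our knowledge, no characterisation of the targets for which the RSM is geometrically ergodic has been published, nor have general matching bounds on its rate from fixed starting points.

This paper addresses both questions. Theorem 5 characterises geometric ergodicity, for both scans, under the two standing assumptions of FMRR alone. Theorem 9 gives two-sided bounds for the RSM at all rates faster than polynomial, under the additional assumption (B). For instance, FMRR exhibit a target for which the RSM is not geometrically ergodic. With Gaussian increments, its weighted distance to stationarity lies between $e^{-Cn^{2/3}}$ and $e^{-cn^{2/3}}$ for large $n$. The dimension is fixed throughout, and we do not track how constants depend on it.

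The standing assumptions are the following.

**(A1)** The target $\pi$ has a positive continuous Lebesgue density $p$ on $\mathbb R^d$.

**(A2)** The increment densities $q_1,\dots,q_d$ on $\mathbb R$ are symmetric, and there are $\delta,\eta>0$ such that $q_i\ge\eta$ on $[-\delta,\delta]$.

Put $U:=-\log p$, $V_s:=p^{-s}$ and $\alpha(x,x'):=1\wedge p(x')/p(x)$. With $e_1,\dots,e_d$ the coordinate vectors, an *update* in direction $i$ has the $\pi$-reversible kernel
$$P_if(x):=f(x)+\int\{f(x+ye_i)-f(x)\}\,\alpha(x,x+ye_i)\,q_i(y)\,dy .$$
The two samplers are
$$P_{\rm RS}:=d^{-1}(P_1+\dots+P_d),\qquad P_{\rm DS}:=P_1\cdots P_d .$$
The letter $P$ denotes either of them, and $\{X_k\}$ is the corresponding chain. A *step* thus consists of one update or of $d$ updates. The positive constants $c,C$ may change from line to line.

# 2. Geometric ergodicity for continuous densities

## 2.1. Background and assumptions

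Assumptions (A1) and (A2) are in force throughout. We write $\|\mu-\mu'\|_{\rm TV}:=\sup_A|\mu(A)-\mu'(A)|$. A kernel $K$ is *geometrically ergodic* if, for some $\rho<1$, $\|K^n(x,\cdot)-\pi\|_{\rm TV}=O(\rho^n)$ for almost every $x$. For $V$ bounded away from zero, $K$ is *$V$-uniformly ergodic* if $\pi(V)<\infty$ and, for some $\rho<1$,
$$\sup_{|f|\le V}|K^nf(x)-\pi(f)|\le C\rho^nV(x)\qquad\text{for all }x,n.$$
A set is *small* if $K^m(x,\cdot)$ dominates a fixed non-zero measure for some $m\geq1$ and all $x$ in the set. We use the following result (Meyn and Tweedie (1993), Theorems 14.3.7, 15.0.1 and 16.0.1; Roberts and Rosenthal (1997), Proposition 2.1).

**Theorem 1.** *Let $K$ be irreducible and aperiodic, with invariant probability $\pi$. If $K$ is geometrically ergodic, there are $V\ge1$ with $\pi(V)<\infty$, constants $0<\rho<1$, $b<\infty$ and a small set $F$ such that $KV\le\rho V+b1_F$. Conversely, if such an inequality holds for a finite function $V\ge1$, then $K$ is $V$-uniformly ergodic.*

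The displacement of the chain is bounded by the total length of the proposed increments, whose law does not depend on $X_0$. Hence, with $\sigma_R:=\inf\{k\ge0:|X_k|\le R\}$,
$$\lim_{|x|\to\infty}\mathbb P_x(\sigma_R\le n)=0\qquad\text{for all }n,R. \tag{1}$$
In particular, small sets are bounded. In the other direction, $P_{\rm DS}(x,\cdot)$ and $P^d_{\rm RS}(x,\cdot)$ dominate a multiple of Lebesgue measure on $x+[-\delta,\delta]^d$, locally uniformly in $x$. So $P$ and its powers are irreducible and aperiodic, and bounded sets are small for them.

We also note that $P_iV_s\le2V_s$ for $0<s\le1$. By Fatou's lemma, $P$ preserves non-negative lower semicontinuous functions.

Let $\|\cdot\|$ be the norm of $L^2(\pi)$. Set $\mathcal E:=d^{-1}\sum_i\mathcal E_i$, where
$$\mathcal E_i(f):=\langle f,(I-P_i)f\rangle=\frac12\iint\{f(x+ye_i)-f(x)\}^2\{p(x)\wedge p(x+ye_i)\}\,q_i(y)\,dy\,dx\le2\|f\|^2 .$$
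For open $D$, define
$$\lambda(D):=\inf\{\mathcal E(f):\|f\|=1,\ f=0\text{ off }D\}\in[0,1],\qquad\lambda(\emptyset):=1 .$$
If $W$ is positive and a.e. finite, then $2f(x)f(x')\le f(x)^2W(x')/W(x)+f(x')^2W(x)/W(x')$. Reversibility then gives the classical bound (compare Bakry et al. (2008))
$$\mathcal E_i(f)\ge\int f^2\,(1-P_iW/W)\,d\pi . \tag{2}$$

We need three estimates, whose constants depend only on $d$ and the $q_i$. The first combines the level-set representation of Baxendale (2005) with a telescoping argument, as in Gaitonde and Mossel (2024) and Kwon et al. (2026).

**Proposition 2.** *There is $c_0\in(0,1]$ such that $\|1_DP1_D\|\le e^{-c_0\lambda(D)}$ for every open set $D$.*

*Proof.* Put $f^t:=f1_{\{p>t\}}$. Discarding the rejection term and applying Plancherel's theorem,
$$\langle f,P_if\rangle\ge\int_0^\infty\!\!\iint f^t(x)f^t(x+ye_i)\,q_i(y)\,dy\,dx\,dt\ge(\inf\hat q_i)\,\|f\|^2 .$$
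The characteristic function $\hat q_i$ is continuous, vanishes at infinity and never equals $-1$. Thus $\kappa:=1+\min_i\inf\hat q_i\in(0,1]$, and $I-P_i^2\ge\kappa(I-P_i)$. Likewise $I-P_{\rm RS}^2\ge\kappa(I-P_{\rm RS})$.

For the deterministic scan let $f_d:=f$ and $f_{j-1}:=P_jf_j$. Then $\|f\|^2-\|P_{\rm DS}f\|^2\ge\kappa\sum_j\mathcal E_j(f_j)$. Since $\|f_j-f_{j-1}\|^2\le2\mathcal E_j(f_j)$,
$$\mathcal E_i(f)^{1/2}\le\mathcal E_i(f_i)^{1/2}+\sqrt2\,\|f-f_i\|\le2\sum_j\mathcal E_j(f_j)^{1/2}.$$
For both scans, therefore, $\|f\|^2-\|Pf\|^2\ge\kappa\,\mathcal E(f)/(4d)$. Take $c_0=\kappa/(8d)$. □

Given an integer $M\ge1$, call an increment $ye_i$ *regular* if $|y|\le M$ and $q_i(y)\le M$. Let $\varepsilon(M)$ be the maximum over $i$ of the $q_i$-probability of an irregular increment, and set
$$g(n):=\min\{\log(2nM)+n\varepsilon(M):\ M\ge1,\ \varepsilon(M)\le1/2\}.$$
Then $g$ is non-decreasing and $g(n)\ge\log(2n)$. Also $g(n)=o(n)$, because $\varepsilon(M)\to0$.

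For $S\subset\{1,\dots,d\}$, let $\mathbb R^S$ be the span of $\{e_i:i\in S\}$. Its Lebesgue measure is ${\rm Leb}_S$, a unit mass if $S=\emptyset$.

**Proposition 3.** *For each $n\ge1$ there is a measure $\nu_n$ of mass at most $e^{Cg(n)}$ such that $\mathbb P_x(X_\tau-x\in\cdot)\le\nu_n$ for every $x$ and every random index $\tau\le n$. Moreover,*
$$P^kV_1\le e^{Cg(n)}V_1,\qquad 0\le k\le n. \tag{3}$$

*Proof.* Let $M$ attain the minimum in $g(n)$, and put $\varepsilon:=\varepsilon(M)$ and $L:=2nM$. Let the $\sigma$-field $\mathcal G$ record which proposals in the first $n$ steps are irregular, together with the increments of those proposals. Their number $J$ satisfies
$$\mathbb E\,a^J\le e^{adn\varepsilon},\qquad a\ge1. \tag{4}$$
Let $\mathcal Z$ be the set of all sub-sums of the irregular increments, so that $|\mathcal Z|\le2^J$. Let $Y_k$ be the sum of the regular increments accepted in the first $k$ steps, and $S_k$ the set of their directions. Then
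$$X_k\in X_0+Y_k+\mathcal Z,\qquad Y_k\in[-L/2,L/2]^{S_k}.$$
We claim that, for Borel $A\subset\mathbb R^S$,
$$\mathbb P_x(S_\tau=S,\ Y_\tau\in A\mid\mathcal G)\le L^{|S|}\,{\rm Leb}_S(A). \tag{5}$$

For a regular update $t$ in direction $i$, let $\zeta_t\in\mathbb R$ be its proposed increment plus all the regular increments previously accepted in that direction. On $\{S_\tau=S\}$ we have $Y_\tau=(\zeta_{t_i})_{i\in S}$, where $t_i$ is the last accepted regular update in direction $i$ up to step $\tau$. There are at most $n^{|S|}$ possible families $(t_i)$.

Fix one such family. Given $\mathcal G$ and the past, $\zeta_{t_i}$ has density at most $M/(1-\varepsilon)\le2M$ on the event that update $t_i$ is regular with direction $i$. By successive conditioning, the joint density is at most $(2M)^{|S|}$. Summing over the families proves (5).

We may therefore take
$$\nu_n:=\mathbb E\sum_{z\in\mathcal Z}\delta_z*\big(\delta_0+L1_{[-L/2,L/2]}(y)\,dy\big)^{\otimes d}.$$
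By (4), its mass is at most $e^{2dn\varepsilon}(1+L^2)^d\le e^{Cg(n)}$.

The adjoint $P^*$ is $P_{\rm RS}$ or the reversed sweep, so the same bound applies to it. For $\phi\ge0$ and $k\le n$ this gives
$$\int\phi\,P^kV_1\,d\pi=\int (P^*)^k\phi(x)\,dx\le e^{Cg(n)}\int\phi(x)\,dx .$$
Thus (3) holds almost everywhere, and everywhere by lower semicontinuity. □

The third estimate converts an $L^2$ bound into a bound from every starting point. The difficulty is that some coordinates may never move, so the law of the chain need not be absolutely continuous. For fixed $R>0$, put
$$\sigma(h):=\sigma_R\wedge\inf\{k\ge0:U(X_k)\le U(X_0)-h\}.$$

**Proposition 4.** *There is $c_1\in(0,1]$ such that, for all $x$ and $n\geq1$,*
$$0<h\le c_1n\,\lambda\big(\{z:|z|>R,\ U(z)<U(x)+h\}\big)\quad\Longrightarrow\quad\mathbb P_x(\sigma(h)>n)\le e^{Cg(n)-h}.$$

*Proof.* Let $D:=\{z:|z|>R,\ |U(z)-U(x)|<h\}$ and $E:=\{X_0,\dots,X_n\in D\}$. By (3) and Markov's inequality, the probability that $U(X_k)\ge U(x)+h$ for some $k\le n$ is at most $ne^{Cg(n)-h}$. With $c_1:=c_0/(3d+3)$, it therefore suffices to prove
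$$\mathbb P_x(E)\le\exp\{Cg(n)+2h-c_0\lambda(D)n/(d+1)\}. \tag{6}$$

Keep the notation of the previous proof, but draw $X_0$ uniformly from the cube $B$ with centre $x$ and side $r\le1$. Let $m:=\lfloor n/(d+1)\rfloor$. The set $S_k$ grows at most $d$ times, so $S_a=S_{a+m}$ for some $a\in\{0,m,\dots,dm\}$. Fix $a$ and the common value $S$, and condition on $\mathcal G$.

On $E':=E\cap\{S_a=S_{a+m}=S\}$, both $X_a$ and $X_{a+m}$ lie in
$$A:=D\cap\big(B+\mathcal Z+[-L/2,L/2]^S\big),\qquad\text{and}\qquad\pi(A)\le e^hp(x)\,2^J(2L)^{|S|}r^{d-|S|}.$$
By (5), the law of $X_a$ on $\{S_a=S\}$ has Lebesgue density at most $2^JL^{|S|}r^{|S|-d}$ on $\mathbb R^d$. Also $p\ge e^{-h}p(x)$ on $A$.

Given $\mathcal G$, the chain is an inhomogeneous Markov chain. Let $K_k$ be its $k$-th kernel, multiplied on both sides by $1_D$. The Markov property at time $a$ gives
$$\begin{aligned}\mathbb P(E'\mid\mathcal G)&\le2^JL^{|S|}r^{|S|-d}\,\frac{e^h}{p(x)}\,\langle1_A,K_{a+1}\cdots K_{a+m}1_A\rangle\\&\le4^J(2L^2)^de^{2h}\prod_{k=a+1}^{a+m}\|K_k\| .\end{aligned}$$
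Note that $r$ has cancelled.

The kernel of a regular update is at most $(1-\varepsilon)^{-1}$ times the unconditioned kernel. An update with prescribed increment $z$ has norm at most $2$, because $p(x')\alpha(x',x'+z)\le p(x'+z)$. At least $m-J$ of the $m$ steps contain only regular updates, so Proposition 2 yields
$$\prod_k\|K_k\|\le(1-\varepsilon)^{-dn}(2e)^Je^{-c_0\lambda(D)m}.$$
Take expectations using (4), and sum over $a$ and $S$. This shows that the average of $\mathbb P_{x'}(E)$ over $x'\in B$ is bounded by the right side of (6). Since $x'\mapsto\mathbb P_{x'}(E)$ is lower semicontinuous, letting $r\to0$ proves (6). □

We can now state the condition. Let $Q$ be the law of $ye_i$, where $i$ is uniform on $\{1,\dots,d\}$ and $y\sim q_i$. For $0<\gamma<1$, let $\mathcal U_{n,\gamma}(x)$ be the set of $(z_1,\dots,z_n)$ for which the points $x^{(k)}:=x+z_1+\dots+z_k$ satisfy
$$p(x^{(k)})\ge\gamma\,p(x)\quad(1\le k\le n),\qquad p(x^{(n)})\ge(1+\gamma)\,p(x).$$

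**(A3\*)** There are $N\ge1$ and $0<\gamma<1$ such that
$$\liminf_{|x|\to\infty}\ \max_{1\le n\le N}Q^{\otimes n}\big(\mathcal U_{n,\gamma}(x)\big)>0 .$$

The paths may use several coordinates, in any direction, and may first lose a bounded factor of density. Their final gain may be arbitrarily small compared with their probability.

## 2.2. Main result

**Theorem 5.** *Assume (A1) and (A2). The following are equivalent.*

*(i) (A3\*) holds.*

*(ii) $\lambda(\{|x|>R\})>0$ for some $R>0$.*

*(iii) At least one of $P_{\rm RS}$ and $P_{\rm DS}$ is geometrically ergodic.*

*(iv) The density $p$ is bounded, and both $P_{\rm RS}$ and $P_{\rm DS}$ are $V_s$-uniformly ergodic for every $0<s<1$.*

Condition (ii) is the analogue of Persson's (1960) criterion for Schrödinger operators. The first implication below uses paths in the manner of Diaconis and Stroock (1991).

*Proof.* **(i) ⇒ (ii).** There are $M$, $R$ and $\xi\in(0,1]$ with the following property. For $|x|>R$ and some $n\le N$, the paths of $\mathcal U_{n,\gamma}(x)$ having only regular increments carry $Q^{\otimes n}$-mass at least $\xi$. Take the least such $n$, condition $Q^{\otimes n}$ on this set of paths, and let $G(x,\cdot)$ be the law of the endpoint. Put $G(x,\cdot):=0$ for $|x|\le R$.

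Let $f\in L^2(\pi)$ vanish on $\{|x|\le R\}$. Along the selected paths, $p(x)\le\gamma^{-1}\{p(x^{(k-1)})\wedge p(x^{(k)})\}$. By the Cauchy–Schwarz inequality and translation invariance,
$$\begin{aligned}\|f-Gf\|^2&\le\frac N{\xi\gamma}\sum_{1\le k\le n\le N}\iint\{f(x^{(k)})-f(x^{(k-1)})\}^2\{p(x^{(k-1)})\wedge p(x^{(k)})\}\,dx\,dQ^{\otimes n}\\&\le\frac{2N^3}{\xi\gamma}\,\mathcal E(f).\end{aligned} \tag{7}$$

Next we bound $G^j$, which concatenates $j$ paths, by the argument used for (5). Let $S$ be the set of directions used. For each $i\in S$, specify which path contains the last increment in direction $i$, and its position in that path. There are at most $(jN)^{|S|}$ choices. Given the earlier paths, the law of a path is at most $\xi^{-1}$ times the restriction of $Q^{\otimes n}$ to regular increments. We use this bound only for the paths containing a specified increment, of which there are at most $|S|$. Each choice then contributes a density at most $(M/\xi)^{|S|}$ on $\mathbb R^S$. Hence
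$$G^j(x,x+\cdot)\le\big(\delta_0+\xi^{-1}jNM\,1_{[-jNM,jNM]}(y)\,dy\big)^{\otimes d}=:\mu_j ,$$
and $\mu_j$ has mass at most $Cj^{2d}$.

Every path multiplies $p$ by at least $1+\gamma$. So for $\phi\in L^2(\pi)$ and $j\geq1$,
$$\|G^j\phi\|^2\le(1+\gamma)^{-j}\iint(p\phi^2)(x+z)\,\mu_j(dz)\,dx\le Cj^{2d}(1+\gamma)^{-j}\|\phi\|^2 .$$
Thus $\sum_j\|G^j\|<\infty$ and $f=\sum_{j\ge0}G^j(f-Gf)$. With (7), this gives $\|f\|^2\le C\mathcal E(f)$.

**(ii) ⇒ (i).** Consider the RSM, and let $h:=c_1n\lambda(\{|x|>R\})$. As $g(n)=o(n)$, we can fix $n$ such that $h\ge\log2$ and the bound in Proposition 4 is at most $1/4$. By (1), $\mathbb P_x(\sigma_R\le n)\le1/4$ for large $|x|$. By (3), there is $\gamma\in(0,1)$ such that, for all $x$,
$$\mathbb P_x\big(\min_{k\le n}p(X_k)<\gamma p(x)\big)\le1/4.$$
So for large $|x|$, with probability at least $1/4$, the chain doubles the density within $n$ steps and stays in $\{p\ge\gamma p(x)\}$. The increments accepted up to the doubling time then belong to some $\mathcal U_{l,\gamma}(x)$. They form one of the $2^n$ subsequences of the independent proposals. Hence $\max_{l\le n}Q^{\otimes l}(\mathcal U_{l,\gamma}(x))\ge2^{-n-2}$.

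**(ii) ⇒ (iv).** Consider either scan, and again let $h:=c_1n\lambda(\{|x|>R\})$. We use Proposition 4, the strong Markov property at $\sigma(h)$, (3) and (1). For each $n$ and all sufficiently large $|x|$, they give
$$\mathbb P_x\big(U(X_n)>U(x)-h/2\big)\le e^{Cg(n)-h}+\mathbb P_x(\sigma_R\le n)+e^{Cg(n)-h/2}\le3e^{Cg(n)-h/2}.$$
For these $x$, Hölder's inequality and (3) yield
$$\frac{P^nV_s(x)}{V_s(x)}\le e^{-sh/2}+e^{sCg(n)}\big(3e^{Cg(n)-h/2}\big)^{1-s}.$$
The right side tends to zero as $n\to\infty$. So for some $n$, some $b<\infty$ and some closed ball $F$,
$$P^nV_s\le\tfrac12V_s+b1_F .$$

The chain with kernel $P^n$ is irreducible with invariant probability $\pi$. It therefore reaches $F$ almost surely from almost every $x$. Until it does so, $V_s$ is a supermartingale along it. Hence $V_s\ge\min_FV_s$ almost everywhere, and everywhere by continuity. Thus $p$ is bounded. Theorem 1 now shows that $P^n$ is $V_s$-uniformly ergodic, and so is $P$, since $PV_s\le2^dV_s$.

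**(iv) ⇒ (iii)** is immediate.

**(iii) ⇒ (ii).** Small sets are bounded, so Theorem 1 provides an integrable $V\ge1$ with $PV\le\rho V$ on some $D:=\{|x|>R\}$. For the random scan put $W_i:=V$. For the deterministic scan put $W_i:=P_{i+1}\cdots P_dV$, with $W_d=V$. The functions $w_i:=\log(W_i/P_iW_i)$ are a.e. finite, and
$$w_1+\dots+w_d\ge b_0:=\log(1/\rho)>0\quad\text{a.e. on }D.$$
This follows from the arithmetic–geometric mean inequality in the first case, and by telescoping in the second. Let $\ell$ be large, and put $B_i:=\{W_i<\infty,\ w_i>\ell\}$ and $B:=\bigcup_iB_i$. Let $f\in L^2(\pi)$ vanish off $D$. The constants below do not depend on $\ell$.

On $D\setminus B$ we have $|w_i|\le d\ell$ a.e. Take $t:=b_0/(2d^3\ell^2)\le1/(d\ell)$. Jensen's inequality gives $P_i(W_i^t)\le e^{-tw_i}W_i^t$. Since $1-e^{-v}\ge v-v^2$ for $|v|\le1$, we get $\sum_i(1-e^{-tw_i})\ge tb_0/2$ a.e. on $D\setminus B$. By (2),
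$$\|f1_{B^c}\|\le C\ell\,\mathcal E(f1_{B^c})^{1/2}\le C\ell\,\big\{\mathcal E(f)^{1/2}+\sqrt2\,\|f1_B\|\big\}. \tag{8}$$

It remains to bound $\|f1_B\|$. Let $\Gamma$ be a segment of length $\delta$ parallel to $e_i$. For $x\in B_i\cap\Gamma$,
$$e^{-\ell}W_i(x)>P_iW_i(x)\ge\eta\int_\Gamma\big\{\alpha(x,x')W_i(x')+(1-\alpha(x,x'))W_i(x)\big\}\,dx' .$$
This has two consequences. First, $\int_\Gamma\alpha(x,x')\,dx'\ge\delta-e^{-\ell}/\eta\ge\delta/2$. Second, the set $\{x'\in\Gamma:W_i(x')\ge W_i(x)\}$ has length at most $e^{-\ell}/\eta$. As $x$ ranges over $B_i\cap\Gamma$, these level sets are nested and cover $B_i\cap\Gamma$. So $B_i\cap\Gamma$ also has length at most $e^{-\ell}/\eta$. It follows that
$$\begin{aligned}\frac\delta2\int_{B_i\cap\Gamma}f^2p&\le\int_{B_i\cap\Gamma}\int_\Gamma f(x)^2\{p(x)\wedge p(x')\}\,dx'dx\\&\le2\int_\Gamma\int_\Gamma\{f(x)-f(x')\}^2\{p(x)\wedge p(x')\}\,dx'dx+\frac{2e^{-\ell}}\eta\int_\Gamma f^2p .\end{aligned}$$
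Partition each line parallel to $e_i$ into such segments, integrate over the lines, and sum over $i$. This gives
$$\|f1_B\|^2\le C\mathcal E(f)+Ce^{-\ell}\|f\|^2.$$
With (8), we obtain $\|f\|\le C\ell\,\mathcal E(f)^{1/2}+C\ell e^{-\ell/2}\|f\|$. A large enough $\ell$ proves (ii). □

**Remark 1.** The range of $s$ in (iv) cannot be extended to $s=1$, since $\pi(V_1)=\infty$. The proof gives a drift inequality for a power of $P$. The one-step inequality that FMRR obtain under their assumptions can fail under (A3\*), as Example 1 shows.

**Corollary 6.** *Under (A1) and (A2), geometric ergodicity of either scan is preserved by each of the following changes:*

*(a) replacing $p$ by the density proportional to $p^\theta$, for any $\theta>0$;*

*(b) replacing the $q_i$ by densities $q_i'$ that satisfy (A2) and are positive wherever $q_i$ is.*

*Proof.* By (iv), $p^\theta$ is integrable, and it inherits (A3\*) with another value of $\gamma$. In case (b), $Q^{\otimes n}$ is absolutely continuous with respect to $Q'^{\otimes n}$. So sets whose $Q^{\otimes n}$-mass is bounded below also have $Q'^{\otimes n}$-mass bounded below. □

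## 2.3. Criteria to check (A3\*)

Suppose that (A3\*) fails. Taking $N=j$ and $\gamma=1/j$, we find points $x^j$ with $|x^j|\to\infty$ and $Q^{\otimes n}(\mathcal U_{n,\gamma}(x^j))\to0$ for all $n$ and $\gamma$. We call $\{x^j\}$ a *trapping sequence*. By Fatou's lemma, for such a sequence or any subsequence, the paths satisfying
$$\liminf_j\frac{p(x^j+z_1+\dots+z_k)}{p(x^j)}>\begin{cases}0,&1\le k<n,\\1,&k=n,\end{cases} \tag{9}$$
form a $Q^{\otimes n}$-null set.

**Proposition 7.** *Assume (A1) and (A2).*

*(a) Suppose that every sequence tending to infinity has a subsequence $\{x^j\}$ such that, for some $i$, $\liminf_jp(x^j+ye_i)/p(x^j)>1$ on a set of $y$ of positive $q_i$-probability. Then (A3\*) holds.*

*(b) If $U$ is uniformly continuous, then (A3\*) holds if and only if, for some $r>0$,*
$$\liminf_{|x|\to\infty}\ \max_{|z|\le r}\ p(x+z)/p(x)>1.$$

*Proof.* Part (a) follows from (9) with $n=1$. In (b), necessity follows by restricting to regular increments. For sufficiency, suppose there is a trapping sequence. By the Arzelà–Ascoli theorem, a subsequence of $p(x^j+\cdot)/p(x^j)$ converges locally uniformly to a positive continuous function. This limit exceeds $1$ on a non-empty open set. By (A2), $z_1+\dots+z_n$ falls in that set with positive probability for some $n$. So (9) holds on a set of positive measure, a contradiction. □

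The hypotheses of both theorems of FMRR imply the hypothesis of (a), once we pass to a subsequence on which the sign of $x_i^j$ is constant. Part (a) asks nothing of the opposite move, and it needs no lower bound on the size of the increments. In particular, Examples 7–9 of FMRR are geometrically ergodic for all increments satisfying (A2).

For polynomial $U$ the condition can be read from limits of translates, a device familiar from the study of Witten Laplacians (Helffer and Nier (2005)).

**Proposition 8.** *Assume (A1) and (A2), that $U$ is a polynomial, and that every $q_i$ is positive. Then (A3\*) fails if and only if there are a sequence $|x^j|\to\infty$ and a possibly empty set $S\subset\{1,\dots,d\}$ such that $U_j:=U(x^j+\cdot)-U(x^j)$*

*(a) converges on $\mathbb R^S$ to a non-negative polynomial $U_\infty$, and*

*(b) tends to $+\infty$ almost everywhere on $\mathbb R^{S\cup\{i\}}$, for each $i\notin S$.*

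*Proof.* Take a trapping sequence. The $U_j$ have bounded degree. After passing to a subsequence, their restrictions to each $\mathbb R^S$ either converge, or have norms tending to infinity and converge after normalisation to a non-zero polynomial. Let $S$ be maximal among the sets of the first kind, which include $\emptyset$.

If $U_\infty$ were negative somewhere, the paths moving once in each direction of $S$ would satisfy (9) with positive probability. This proves (a). For $i\notin S$, append one move in direction $i$. The same argument shows that the normalised limit on $\mathbb R^{S\cup\{i\}}$ is non-negative. It is then positive almost everywhere, which proves (b).

Conversely, assume (a) and (b), and fix $\gamma$. By Fubini's theorem, almost every $z\in\mathbb R^S$ has the following property: for almost every path from $z$ that leaves $\mathbb R^S$, we have $U_j\to+\infty$ at its first point outside $\mathbb R^S$. As $U_\infty(0)=0$, we can choose such a $z$ with $U_\infty(z)<\log(1+\gamma)$. Paths from $z$ that stay in $\mathbb R^S$ have limiting gain at most $e^{U_\infty(z)}<1+\gamma$. By dominated convergence, $Q^{\otimes n}(\mathcal U_{n,\gamma}(x^j+z))\to0$ for every $n$. □

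## 2.4. Examples

**Example 1.** Let $U$ be convex and Lipschitz. Integrability of $p$ gives $U(x)-U(0)\ge c|x|$ for large $|x|$. By convexity, $U(x-x/|x|)\le U(x)-c$ there, so Proposition 7(b) applies. Consider in particular
$$p(x)\propto\exp(-|x_1+x_2|-3|x_1-x_2|).$$
At a point $(t,t)$, every coordinate move lowers $p$. The assumptions of FMRR therefore fail, and $P_{\rm RS}V_s>V_s$ on the whole diagonal for every $0<s<1$. Nevertheless, both scans are $V_s$-uniformly ergodic for all these $s$.

**Example 2.** FMRR show that the RSM is not geometrically ergodic for
$$p(x)\propto\exp\{-x_1^2-x_2^2-(x_1^2-x_2^2)^2/4\}. \tag{10}$$
This is the case $x^j=(j,j)$, $S=\emptyset$ of Proposition 8. By Theorem 5, the deterministic scan is not geometrically ergodic either. We find the rate of the RSM in Example 3.

# 3. Rates of convergence for densities which vanish at infinity

Propositions 3 and 4 remain informative when (A3\*) fails. In this section we add the following assumption.

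**(B)** $p(x)\to0$ as $|x|\to\infty$, and $\int(|y|+q_i(y))^bq_i(y)\,dy<\infty$ for some $b>0$ and all $i$.

Gaussian, uniform and Student increments all qualify. Under (B) we have $\varepsilon(M)\le CM^{-b}$, so $g(n)\le C\log(2n)$.

## 3.1. Main result

Shift $U$ by a constant so that $\min U=0$. Fix $0<s<1$ and $R>0$, on which constants may now depend. We measure convergence by
$$\beta(n):=\sup_xe^{-sU(x)}\|P^n(x,\cdot)-\pi\|_{\rm TV},$$
writing $\beta_{\rm RS}$ or $\beta_{\rm DS}$ to specify the scan. For $u>0$ let $D_u:=\{|x|>R,\ U(x)<u\}$, and set
$$\lambda(u):=\lambda(D_u),\qquad T(u):=1\vee\sup_{x\in D_u}\mathbb E_x[\sigma(\log2)],$$
where the expectation refers to the RSM. Thus $T(u)$ is the worst mean time, from below level $u$, to double the density or reach the central ball. Finally, put
$$H(n):=\inf_{u>0}\{u+n\lambda(u)\},\qquad\Theta(n):=\inf_{u>0}\{u+n/T(u)\}.$$
The function $H$ is non-decreasing and concave, with $0\le H(n)\le n$. In particular it is subadditive.

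**Theorem 9.** *Assume (A1), (A2) and (B).*

*(a) For all large $n$, $\ \beta_{\rm RS}(n)\ge c\,e^{-CH(n)}$.*

*(b) If $H(n)/\log n\to\infty$, then $\beta_{\rm RS}(n)\vee\beta_{\rm DS}(n)\le Ce^{-cH(n)}$.*

*(c) For $n\ge2$, $\ \Theta(n)\le1+CH(n)\log n$. If $H(n)/\log n\to\infty$, then also $H(n)\le C\,\Theta(n)\log n$.*

*Consequently, $\beta_{\rm RS}$ decays faster than every power of $n$ if and only if $H(n)/\log n\to\infty$, and in that case*
$$-\log\beta_{\rm RS}(n)\asymp H(n).$$
*If $T(u)=u^{a+o(1)}$ as $u\to\infty$, for some $a\ge0$, then $\beta_{\rm RS}(n)=\exp(-n^{1/(1+a)+o(1)})$.*

*Proof.* **(a)** Let $P=P_{\rm RS}$ and $m_0:=\pi(|x|\le R)$. Let $f$ vanish off $D_u$, with $\|f\|=1$, and put $\bar f:=f-\pi(f)$. By the Cauchy–Schwarz inequality, $\|\bar f\|^2\ge m_0$. For even $n$,
$$m_0\,(1-\mathcal E(f)/m_0)_+^n\le\langle\bar f,P^n\bar f\rangle\le2e^{su}\beta(n).$$
The first inequality is Jensen's, applied to the spectral measure of $\bar f$. For the second, note that $\langle\bar f,P^n\bar f\rangle$ is the integral of $f(x)f(x')$ against the symmetric signed measure $\pi(dx)\{P^n(x,dx')-\pi(dx')\}$, and use $2|f(x)f(x')|\le f(x)^2+f(x')^2$.

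Suppose that $\lambda(u)\to0$ as $u\to\infty$, so that $H(n)=o(n)$. Choose $u$ with $u+n\lambda(u)\le H(n)+1$. For large even $n$ we have $\lambda(u)\le m_0/2$, and hence
$$\beta(n)\ge\tfrac12m_0\exp\{-u-2n\lambda(u)/m_0\}\ge ce^{-CH(n)}.$$
Odd $n$ follow because $\beta$ is non-increasing.

If instead $\inf_u\lambda(u)>0$, then $H(n)\ge cn$. Let $x$ be a maximiser of $p$ with largest first coordinate. Then $P(x,\{x\})>0$, and $\beta(n)\ge P(x,\{x\})^n$ gives the claim.

**(b)** Consider either scan. The hypothesis and subadditivity give $H(n)>0$ for all $n\ge1$. If $u\le H(n)/2$, the definition of $H$ gives $n\lambda(u)\ge H(n)/2$. With $c_2:=c_1/4$, Proposition 4 therefore yields
$$\mathbb P_x(\sigma(h)>k)\le(2n)^Ce^{-h}\quad\text{for }U(x)\le H(n)/4,\ \ 1\le k\le n,\ \ h=c_2H(n)k/n. \tag{11}$$
Take $k=n$. If $U(x)<h$, then $U$ cannot fall by $h$, so $\sigma(h)=\sigma_R$. If $U(x)\ge h$, then $1\le e^{sU(x)-sh}$. As $H(n)/\log n\to\infty$, in both cases
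$$\mathbb P_x(\sigma_R>n)\le Ce^{sU(x)-cH(n)}. \tag{12}$$

We pass from (12) to total variation by a regeneration argument of a standard kind (compare Tuominen and Tweedie (1994)). Since $PV_s\le2^dV_s$, the return time to the ball $\{|y|\le R\}$ has tail at most $Ce^{-cH(n)}$, uniformly over starting points in the ball. Let
$$\mathcal F:=\{P^k(y,\cdot):|y|\le R,\ k\ge0\}.$$
Decomposing according to the last visit to the ball up to time $k$,
$$\sup_{\mu\in\mathcal F}\mathbb P_\mu(\sigma_R>l)\le\sum_{j\ge0}Ce^{-cH(l+j)}\le Ce^{-cH(l)/2}. \tag{13}$$
By (1) and (13), $\mathcal F$ is tight. As balls are small, there are $m\ge1$, $\rho\in(0,1/2]$ and a probability $\nu$ such that, for every $\mu\in\mathcal F$,
$$\mu P^m=\rho\nu+(1-\rho)\tilde\mu$$
with $\tilde\mu$ a probability. Since $\tilde\mu\le2\mu P^m$ and $\mu P^m\in\mathcal F$, the bound (13) holds for $\tilde\mu$ up to a factor $2$.

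Let $\Delta(n):=\sup_{\mu,\mu'\in\mathcal F}\|\mu P^n-\mu'P^n\|_{\rm TV}$, with $\Delta(n):=1$ for $n<0$. Run independent chains from $\tilde\mu$ and $\tilde\mu'$, and let $Z$ be the later of their hitting times of the ball. Given both hitting times and hitting positions, both laws at time $Z$ belong to $\mathcal F$. Hence, for $n\ge m$,
$$\|\mu P^n-\mu'P^n\|_{\rm TV}\le(1-\rho)\,\mathbb E\,\Delta(n-m-Z).$$
By (13), $\mathbb Ee^{tH(m+Z)}$ is bounded uniformly in $\mu,\mu'$ for some $t>0$. By Jensen's inequality, it is at most $(1-\rho)^{-1}$ for a smaller $t$. Subadditivity and induction on $n$ now give
$$\Delta(n)\le e^{tH(m)-tH(n\vee0)}.$$

For $|y|\le R$, the sequence $P^n(y,\cdot)$ is therefore Cauchy in total variation. Its limit is invariant, so it equals $\pi$, and $\|P^n(y,\cdot)-\pi\|_{\rm TV}\le\Delta(n)$. For general $x$,
$$\|P^n(x,\cdot)-\pi\|_{\rm TV}\le\mathbb P_x(\sigma_R>\lfloor n/2\rfloor)+\Delta(\lfloor n/2\rfloor).$$
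Since $H(\lfloor n/2\rfloor)\ge H(n)/2-1$, part (b) follows from (12).

**(c)** Let $P=P_{\rm RS}$. We use the maximal inequality
$$\mathbb E_\pi\max_{k\le n}\{f(X_k)-f(X_0)\}^2\le Cn\,\mathcal E(f) \tag{14}$$
of Lyons and Zheng (1988) and Naor et al. (2006), whose proof we recall. Write
$$f(X_{k+1})-f(X_{k-1})=\{f(X_{k+1})-Pf(X_k)\}-\{f(X_{k-1})-Pf(X_k)\}.$$
By reversibility, the two terms are forward and backward martingale differences, of variance at most $2\mathcal E(f)$. Summing over odd $k$ and applying Doob's inequality handles even times. Odd times add at most $\sum_{k<n}\mathbb E_\pi\{f(X_{k+1})-f(X_k)\}^2=2n\mathcal E(f)$, up to a constant factor.

Suppose that $T:=T(u)<\infty$. For an integer $j\ge1$, put $\sigma:=\sigma(j\log2)$ and $l:=\lceil2jT\rceil$. After each doubling the chain is in $D_u$ or in the ball. So for $x\in D_u$ we have $\mathbb E_x\sigma\le jT$, and $\mathbb P_x(\sigma\le l)\ge1/2$. For $f$ vanishing off $D_u$, it follows that
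$$\tfrac12f(x)^2\le2\,\mathbb E_x\max_{k\le l}\{f(X_k)-f(X_0)\}^2+2\,\mathbb E_x[f(X_\sigma)^2;\sigma\le l].$$
On $\{\sigma\le l\}$, either $f(X_\sigma)=0$ or $p(x)\le2^{-j}p(X_\sigma)$. Integrate against $\pi$, and use (14) and Proposition 3 with $\tau=\sigma\wedge l$. This gives
$$\tfrac12\|f\|^2\le Cl\,\mathcal E(f)+2^{1-j}(2l)^C\|f\|^2 .$$
Take $j=\lceil C'\log(2T)\rceil$, with $C'$ so large that the last coefficient is at most $1/4$. We obtain
$$\lambda(u)\ge\frac c{T(u)\log(2T(u))}.$$
Treating the cases $T(u)\le n$ and $T(u)>n$ separately, we get $n/T(u)\le1+Cn\lambda(u)\log n$ for every $u$. This proves the first inequality.

For the second, let $u\le H(n)/4$ and $x\in D_u$. Apply (11), replacing $n$ by $k$ when $k>n$:
$$\mathbb P_x(\sigma(\log2)>k)\le\begin{cases}1\wedge2(2n)^Ce^{-c_2H(n)k/n},&k\le n,\\2(2k)^Ce^{-c_2H(k)},&k>n.\end{cases}$$
The factor $2$ covers the case $h<\log2$. Summing over $k$ gives $T(u)\le Cn(\log n)/H(n)$. Hence $u+n/T(u)\ge cH(n)/\log n$. This bound is trivial for $u>H(n)/4$, so (c) is proved.

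The first consequence follows from (a) and (b). If $T(u)=u^{a+o(1)}$, then $\Theta(n)=n^{1/(1+a)+o(1)}$. The first inequality in (c) gives $H(n)/\log n\to\infty$, and the two inequalities together give $H(n)=n^{1/(1+a)+o(1)}$. □

**Remark 2.** Theorem 9 gives no upper bound in the polynomial regime, and no lower bound for the deterministic scan.

## 3.2. Examples

In both examples the $q_i$ satisfy (A2), are bounded and have finite variance. Since $\beta$ does not depend on $R$, we may take $R$ large. Note that $\lambda(u)\asymp u^{-a}$ as $u\to\infty$ implies $H(n)\asymp n^{1/(1+a)}$.

**Example 3.** For the density (10), we show that $\lambda(u)\asymp u^{-1/2}$, so that
$$-\log\beta_{\rm RS}(n)\asymp n^{2/3}.$$

Testing with indicators of shrinking balls shows that $\lambda(u)$ is at most the acceptance probability at any point of $D_u$. From $(j,j)$, an increment $y$ changes $U$ by $v+v^2/4\ge|v|-4$, where $v:=(j+y)^2-j^2$. As $|v|\ge j\big||j+y|-j\big|$, the acceptance probability is at most $C/j$. Taking $j=\sqrt u/2$ gives $\lambda(u)\le Cu^{-1/2}$.

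For the lower bound, let $v\in[3/2,5/2]$ and $x\in D_u$. Let $x_i$ be the first coordinate of largest modulus, and obtain $F_v(x)$ by replacing it with ${\rm sign}(x_i)(x_i^2-v)^{1/2}$. Then
$$U(F_v(x))-U(x)=-v-\tfrac12v\,|x_1^2-x_2^2|+\tfrac14v^2\le-\tfrac{15}{16}.$$
On each of the two regions $i=1,2$, the map $F_v$ is injective with Jacobian at least $1$. So for $f$ vanishing off $D_u$,
$$\|1_{D_u}\,f\circ F_v\|^2\le2e^{-15/16}\|f\|^2.$$
Since $2e^{-15/16}<1$, we get $\|f\|^2\le C\|1_{D_u}(f-f\circ F_v)\|^2$. Integrate over $v$ and substitute $F_v(x)=x+ye_i$. Here $|y|\le\delta$ for large $R$, $|dv/dy|\le2\sqrt u$, and $p(x)\le p(x+ye_i)$. The result is $\|f\|^2\le C\sqrt u\,\mathcal E(f)$.

**Example 4.** Let $p(x)\propto\exp(-|x|^l)$ with $0<l<1$. We show that $\lambda(u)\asymp u^{-2(1-l)/l}$, so that
$$-\log\beta_{\rm RS}(n)\asymp n^{l/(2-l)}.$$
The same exponent appears in the upper bounds of Douc et al. (2004) for the full-dimensional algorithm.

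For the lower bound on $\lambda$, (A2) allows us to assume that the increments are uniform on $[-\delta,\delta]$. Let $W:=e^{U/2}$ and $v:=U(x+ye_i)-U(x)=y\,\partial_iU(x)+O(|x|^{l-2})$. Then $1-P_iW/W$ is the average over $y$ of
$$(1\wedge e^{-v})(1-e^{v/2})=-\tfrac12v-\tfrac18v^2+\tfrac12v_+^2+O(|v|^3).$$
By symmetry, this average equals $\delta^2(\partial_iU)^2/24+o(|x|^{2l-2})$. Summing over $i$ and applying (2) gives $\lambda(u)\ge cu^{-2(1-l)/l}$.

For the upper bound, take $f(x):=\phi((x-x_0)/r)$, where $\phi\ne0$ is smooth and supported in the unit ball, $|x_0|=u^{1/l}/2$ and $r=|x_0|^{1-l}$. For large $u$ the support of $f$ lies in $D_u$, and $p\asymp p(x_0)$ on it. Hence
$$\mathcal E_i(f)\le Cp(x_0)\int y^2q_i(y)\,dy\int(\partial_if)^2\,dx\le Cr^{-2}\|f\|^2,$$
which gives $\lambda(u)\le Cu^{-2(1-l)/l}$.
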